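# Learning Performance of Graph Neural Networks Without an Error Floor: The Impact of Repeated Jumping Connections and Layer-wise Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Wang (2025) analyzed stochastic gradient descent (SGD) on a sparsified two-hidden-layer graph convolutional network (GCN) with a jumping connection. For targets $\mathcal F+\alpha\mathcal G(\mathcal F)$, their error bound is a constant multiple of the best achievable error plus a term of order $\alpha^4$. That term does not decrease with more labels, neurons or iterations. We remove it. When the second layer is run $L-1$ times with shared weights, projected SGD on the two read-out matrices replaces $\alpha^4$ by $O(\alpha)^{2L}$. This holds for every graph and feature distribution, and for residual targets of any depth. Additive error $\epsilon$ requires $O(1/\epsilon)$ randomly labeled nodes, whatever the size and maximum degree of the graph. The admissible pruning probabilities do not shrink with the graph, and lower bounds show that the two layers have different tolerances. For well-specified labels, a further step turns the trained model into a two-hidden-layer GCN with arbitrarily small excess error.

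## 1 Introduction

A GCN predicts the label of a node by repeatedly aggregating features over its neighbors. Jumping connections send early representations directly to the output, and sparsification reduces the cost of aggregation by discarding edges. A learning guarantee for the combination must handle a nonconvex objective and a graph that changes at every iteration.

Sun, Li and Wang [1] gave such a guarantee, building on the ResNet analysis of Allen-Zhu and Li [2]. Their target is a base signal $\mathcal F$ plus a weaker composite signal $\alpha\mathcal G(\mathcal F)$. The number of labels they need depends on the complexity $\mathcal C_{\mathcal F}$ of the base signal, and not on the much larger complexity of the composition.

Their main theorem has three limitations. The error bound stops at $\widetilde\Theta(\alpha^4\mathcal C_{\mathcal G}^4)$, where $\mathcal C_{\mathcal G}$ is the complexity of $\mathcal G$. The label count grows as the fourth power of the maximum degree $\Delta$. The pruning probabilities must decrease quadratically with the number of nodes.

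Our main results address all three.

(1) We remove the error floor for the concept class of [1], and for its extension to any number of residual blocks (Theorem 3.2).

(2) We obtain label and pruning requirements that do not deteriorate as the graph grows (Corollary 3.3). The corresponding terms of our error bound are optimal up to constants (Proposition 4.1).

(3) For well-specified labels, we show that a predictor with only two hidden layers and no floor can be found in polynomial time (Theorem 3.4).

The table compares the guarantees. It treats the norms of the effective adjacency matrix and of the signals as constants, as the main theorem of [1] does. Here $N_i$ and $d_i$ are the size and degree of the $i$th degree group, and $\kappa\asymp\alpha\mathcal C_{\mathcal G}$ is at most 1. In the middle column, $\epsilon$ is the entire error bound. Our OPT is twice that of [1], so their factor 10 appears as 5.

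| | Main theorem of [1] | Corollary 3.3 |
|---|---|---|
| Error | $5\,\mathrm{OPT}+\epsilon_0$, with $\epsilon_0=\widetilde\Theta(\alpha^4\mathcal C_{\mathcal G}^4)$ | $(1.01+3.25\kappa^2)\mathrm{OPT}+\epsilon$, for any $\epsilon>0$ |
| Labels | $\widetilde\Theta(\Delta^4\mathcal C_{\mathcal F}^2\log N/\epsilon^2)$ | $O(\mathcal C_{\mathcal F}^2/\epsilon)$ |
| Iterations | $\widetilde\Theta(\mathcal C_{\mathcal F}^2/\epsilon^2)$ | $O(\mathcal C_{\mathcal F}^2/\epsilon)$ |
| First-layer pruning | $\sqrt{d_id_j}\,\epsilon_0/(N_iN_j\mathcal C_{\mathcal F})$ | $\epsilon/\mathcal C_{\mathcal F}^2$ or larger |
| Second-layer pruning | $\sqrt{d_id_j}\,\epsilon_0/(N_iN_j\alpha\mathcal C_{\mathcal F}\mathcal C_{\mathcal G})$ | $\epsilon/(\alpha\mathcal C_{\mathcal G})^2$ or larger |
| Residual blocks in the target | one | any number |

Our learner is a modification of the one in [1]. Section 2 states the modifications and the sampling model.

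### 1.1 Related works

**Generalization analyses of GCNs.** Li et al. [3] introduced the effective adjacency matrix for GCNs without jumping connections. Chen et al. [4] prove oracle inequalities for linear graph convolutions followed by a ReLU network. Their bounds contain a receptive-field factor and leave the optimization error as a separate term.

**Hierarchical learning.** The $\alpha^4$ floor originates in [2]. Allen-Zhu and Li [5] later reached arbitrarily small error for a different class, with quadratic activations and assumptions on the input distribution. Daniely [6] learns deep hierarchies whose intermediate concepts are themselves labeled. We observe no intermediate signal.

**Feeding predictions back.** The closest idea to ours is calibrated least squares, due to Agarwal et al. [7], which extends the Isotron [8]. It uses current predictions as features and assumes that the inverse link lies in the span of a known dictionary. On a graph the link couples the nodes, and its inverse has an unbounded receptive field. We approximate this inverse by fixed-point iteration, as in invertible ResNets [9]. Contractive graph networks with shared weights appear in [10], and with frozen random weights in [11].

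**Proof techniques.** We use the comparator argument of [2], the Hermite analysis of random features [12], and the fast-rate argument for smooth losses [13].

## 2 Training GCNs with Repeated Jumping Connections: Main Components

### 2.1 GCN Learning Setup

Let $A\in\mathbb R^{N\times N}$ be nonnegative with $\|A\|_2\le2$. The normalized adjacency matrix of [1] satisfies this. The *effective adjacency matrix* $A^*$ is any nonzero matrix with $0\le A^*\le A$ entrywise. Write $a=\|A^*\|_1$ for its largest column sum.

The features $X\in\mathbb R^{d\times N}$ and labels $Y\in\mathbb R^{k\times N}$ have an arbitrary joint distribution $\mathcal D$. Their columns satisfy $\|x_n\|\le1$, and the labels $y_n$ are bounded. Functions of vectors act on matrices column by column. The letter $K$ denotes absolute constants whose value may change.

A *ReLU layer* of width $m$ is the following map on the unit ball:
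$$
\psi(u)=m^{-1/2}\sigma(W\iota(u)),\qquad \iota(u)=\big(0.9u,\ \sqrt{0.9-0.81\|u\|^2},\ \sqrt{0.1}\big).
$$
Here $\sigma$ is the ReLU, and $W$ has independent standard Gaussian entries and stays frozen. The padding $\iota$ supplies a bias and gives the input unit norm.

Fix $L\ge2$, independent layers $\psi_0,\dots,\psi_{L-1}$, and scales $B,\rho>0$. Let $A^{(1)},A^{(2)}$ be sparsified adjacency matrices. The first hidden layer is $\Phi=\psi_0(XA^{(1)}/a)$. The second consists of blocks $S^1,\dots,S^{L-1}\in\mathbb R^{m\times N}$ and is run $L-1$ times. Starting from $S_1^j=0$, and with $S_\ell^0=0$ throughout, set
$$
h_\ell=\Theta_1\Phi+\Theta_2S_\ell^{L-1},\qquad
S_{\ell+1}^j=\psi_j\left(\frac1{1.1aB}\begin{bmatrix}\bar h_\ell\\ \rho S_\ell^{j-1}\end{bmatrix}A^{(2)}\right).\tag{1}
$$
Here $\bar h_\ell=\operatorname{clip}_{1.05B}(h_\ell)$, where $\operatorname{clip}_R$ projects each column onto the ball of radius $R$. The output is $h=h_L$. The trained parameters are $\Theta=(\Theta_1,\Theta_2)$, both in $\mathbb R^{k\times m}$, and the term $\Theta_1\Phi$ is the jumping connection.

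For $L=2$, this is the two-hidden-layer architecture of [1] with padding, clipping and one read-out matrix per layer. We train the read-outs and freeze the matrices inside the ReLUs, whereas [1] does the reverse. The problem remains nonconvex because $\Theta$ determines the input of the second layer.

### 2.2 Training with SGD and sparsified graphs

At each iteration the learner receives $(X,n,y_n)$, where $(X,Y)\sim\mathcal D$ and $n$ is a uniform node, independently of the past. It also draws an independent pair $(A^{(1)},A^{(2)})$. As in [1], we measure the error of the sparsified network:
$$
R(\Theta)=\mathbb E\,\big\|y_n-h(X,A^{(1)},A^{(2)};\Theta)_n\big\|^2 .
$$

Semi-supervised regression on one graph is the case where $\mathcal D$ is a point mass. Features and labels are then arbitrary, and the labeled set $\Omega$ consists of the $T$ sampled nodes. If $T<N$, the error on the unlabeled nodes is at most $N/(N-T)$ times $R$. Remark 3.5 treats training on one random draw of $(X,Y)$ and testing on another.

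## 3 Main Algorithm and Theoretical Results

### 3.1 Informal Key Findings

1. **Repeating the second layer removes the floor.** Each pass multiplies the floor by at most $\kappa^2/16$. It adds no trained parameters and requires no additional labels.
2. **Only the average effect of pruning matters.** The sampled matrices need not be close to $A^*$ at every node.
3. **The second layer is more tolerant.** A mean squared deviation $\delta^2$ costs $\mathcal C_{\mathcal F}^2\delta^2$ in the first layer and $(\alpha\mathcal C_{\mathcal G})^2\delta^2$ in the second. Both costs are attained.

### 3.2 Graph Sparsification Strategy

We allow any sampler with $0\le A^{(l)}\le A$ and $\|A^{(l)}\|_1\le a$ for $l=1,2$. Writing $a_n^{(l)}$ and $a_n^*$ for columns, define
$$
\hat\delta_l^2=\frac1{a^2N}\sum_n\|a_n^{(l)}-a_n^*\|_1^2,\qquad \delta_l^2=\mathbb E\,\hat\delta_l^2 .
$$

In [1], $A^*$ consists of selected large entries of $A$. Their sampler independently drops each selected entry, and keeps each other entry, with a small probability. Let $p^{(l)}$ bound these probabilities in layer $l$. We add one step: a column whose sum exceeds $a$ is rescaled to have sum $a$. We call the result the *capped sampler*.

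> **Algorithm 1: Projected SGD with layer-wise sparsification**
>
> **Input:** step size $\eta$, radii $\tau_1,\tau_2$, number of iterations $T$.
>
> Draw $\psi_0,\dots,\psi_{L-1}$ and set $\Theta^{(0)}=0$. For $t=0,\dots,T-1$:
>
> 1. Draw $(A^{(1)},A^{(2)})$ and $(X,n,y_n)$.
> 2. Compute the gradient $g_t$ of $\frac12\|y_n-h_n\|^2$ at $\Theta^{(t)}$, where $h_n$ is the output at node $n$, by backpropagation through all of (1).
> 3. Let $\Theta^{(t+1)}$ be the projection of $\Theta^{(t)}-\eta g_t$ onto $\mathcal B=\{\|\Theta_1\|_F\le\tau_1,\ \|\Theta_2\|_F\le\tau_2\}$.

At a kink of the ReLU or of the clip, backpropagation may use the Jacobian from either side.

### 3.3 Concept Class and Hierarchical Targets

A *ridge series* is a countable sum $P(u)=\sum_\nu c_\nu(v_\nu^\top u)^{s_\nu}$, with $c_\nu\in\mathbb R^k$, $\|v_\nu\|\le1/\sqrt2$ and integers $s_\nu\ge0$. Its complexity at radius $r$ is
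$$
\mathcal C(P,r)=\sum_\nu\|c_\nu\|r^{s_\nu}.
$$
Given ridge series $F,G_1,\dots,G_D$ and $\alpha>0$, the target is $\mathcal H=\mathcal H_{D+1}$, where
$$
\mathcal H_1=\mathcal F=F(XA^*),\qquad \mathcal H_{i+1}=\mathcal H_i+\alpha G_i(\mathcal H_iA^*).\tag{2}
$$
Let $B$ be an almost sure bound on the column norms of $\mathcal H_1,\dots,\mathcal H_D$. Fix positive numbers
$$
\mathcal C_{\mathcal F}\ge\mathcal C(F,a),\qquad \mathcal C_{\mathcal G}\ge\sum_i\mathcal C(G_i,aB),\qquad \Lambda\ge\max\{\mathcal C_{\mathcal F},B,\sup\|y_n\|\}.
$$

The class of [1] is contained in the case $D=1$. Indeed, expanding its activation functions in Taylor series shows that, in the notation of [1], one can take $\mathcal C_{\mathcal F}=kp_{\mathcal F}\mathcal C_s(\mathcal F,a)$ and $\mathcal C_{\mathcal G}=kp_{\mathcal G}\mathcal C_s(\mathcal G,aB)$.

Fix any target obeying these bounds, for example the best one. With $\mu=\mathbb E[Y\mid X]$, define
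$$
\mathrm{OPT}=\tfrac1N\mathbb E\|Y-\mathcal H\|_F^2,\qquad \mathrm{APP}=\tfrac1N\mathbb E\|\mu-\mathcal H\|_F^2\le\mathrm{OPT}.
$$
The difference $\mathrm{OPT}-\mathrm{APP}$ is the variance of the label noise.

### 3.4 Bounding the prediction error

Let $K_0\ge1$ be the absolute constant of Lemma B.2. We set
$$
\tau_1=K_0\mathcal C_{\mathcal F},\qquad \tau_2=K_0\alpha\mathcal C_{\mathcal G},\qquad \rho=3\tau_2,\qquad \kappa=\frac{288\,\tau_2\max\{a,2\}}{aB}.
$$
Our standing assumption is $\kappa\le1$. For $a$ and $B$ of constant order, this is the condition $\alpha\lesssim1/\mathcal C_{\mathcal G}$ of [1].

**Lemma 3.1.** *Let $A$ be the normalized adjacency matrix of a graph with minimum degree $d_{\min}\ge1$. The capped sampler satisfies*
$$
\delta_l^2\le\frac{16}{a^2}\Big((p^{(l)})^2+\frac{p^{(l)}}{d_{\min}}\Big).
$$

**Theorem 3.2.** *Suppose $\kappa\le1$. Let $L\ge2$, $T\ge1$, $\gamma\in(0,1]$, $\zeta\in(0,\frac12]$ and $m\ge K(d+k)\log(LD/\zeta)$. Put*
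$$
\mathcal E=(\alpha\mathcal C_{\mathcal G})^2\Big(\frac\kappa4\Big)^{2L-2}+\mathcal C_{\mathcal F}^2\delta_1^2+(\alpha\mathcal C_{\mathcal G})^2\delta_2^2+\frac{\Lambda^2(d+k)\log(LD/\zeta)}m .
$$
*With probability at least $1-\zeta$, Algorithm 1 with $\eta=\gamma/200$ satisfies*
$$
\frac1T\sum_{t=0}^{T-1}R(\Theta^{(t)})\le(1+\gamma)\mathrm{OPT}+3.25\kappa^2\mathrm{APP}+K\left(\mathcal E+\sqrt{\mathrm{APP}\cdot\mathcal E}+\frac{\Lambda^2\log(1/\zeta)}{\gamma T}\right).\tag{3}
$$

At $L=2$, the first term of $\mathcal E$ has the order $\alpha^4\mathcal C_{\mathcal G}^4$ of the floor in [1]. It decays geometrically with $L$, while the last term of (3) does not depend on $L$.

**Corollary 3.3.** *In the setting of Lemma 3.1 and Theorem 3.2, let $0<\epsilon\le\Lambda^2$. Suppose that*
$$
L\ge K\log\frac{2\Lambda^2}\epsilon,\qquad m\ge\frac{K(d+k)\Lambda^2}\epsilon\log\frac{LD}\zeta,\qquad T\ge T_0=\frac{K\Lambda^2}\epsilon\log\frac1\zeta,
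$$
$$
p^{(1)}\le\frac1K\min\Big\{\frac{a\sqrt\epsilon}{\mathcal C_{\mathcal F}},\frac{a^2d_{\min}\epsilon}{\mathcal C_{\mathcal F}^2}\Big\},\qquad
p^{(2)}\le\frac1K\min\Big\{\frac{a\sqrt\epsilon}{\alpha\mathcal C_{\mathcal G}},\frac{a^2d_{\min}\epsilon}{(\alpha\mathcal C_{\mathcal G})^2}\Big\}.
$$
*Then each of the following holds with probability at least $1-\zeta$, using at most $T$ labels.*

*(a) With $\gamma=0.005$, the average error is at most $(1.01+3.25\kappa^2)\mathrm{OPT}+\epsilon$.*

*(b) If $\mathrm{APP}=0$, $\gamma=\epsilon/(2\epsilon+2\,\mathrm{OPT})$ and $T\ge(1+\mathrm{OPT}/\epsilon)T_0$, the average error is at most $\mathrm{OPT}+\epsilon$.*

Network (1) looks $L$ hops away. For the class of [1], the extra hops are needed only during training.

**Theorem 3.4.** *Let $D=1$, $\kappa\le1$, and let $X$ be deterministic. For $0<\epsilon\le B^2$, put $\epsilon_1=c\,\epsilon^3/(k^3B^4)$, where $c$ is a small absolute constant. Suppose*
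$$
\mathrm{APP}+\mathcal C_{\mathcal F}^2\delta_1^2+(\alpha\mathcal C_{\mathcal G})^2\delta_2^2\le\epsilon_1 .
$$
*The algorithm in Appendix D uses at most $K\Lambda^2(\epsilon_1+\mathrm{OPT})/\epsilon_1^2$ labels and time polynomial in $N,d,k,\Lambda^2/\epsilon$. It returns a two-hidden-layer GCN with one jumping connection,*
$$
\Theta_1\Phi+\Theta_2\,\psi'\Big(\frac{\operatorname{clip}_{1.1B}(P\Phi)\,A^{(2)}}{1.1aB}\Big),\tag{4}
$$
*where $P$ is a matrix and $\psi'$ is a ReLU layer. With probability at least $0.9$, its error is at most $\mathrm{OPT}+\epsilon$.*

**Remark 3.5.** Suppose training uses a single draw of $(X,Y)$, while $R$ refers to a fresh draw. Assume that features and label noise are independent across nodes, and that $y_n$ depends only on its own noise and on features within $L$ hops. Sampled nodes at pairwise distance greater than $2L$ then supply independent data. So Theorem 3.2 holds with its failure probability increased by $T^2(\Delta+1)^{2L}/N$. In this model the degree constrains the size of the graph, but still not the number of labels.

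### 3.5 Proof Overview

Take $D=1$. The labels determine $\mathcal H$, but not how it splits into two signals. The first layer may therefore differ from $\mathcal F$ by order $\alpha$. Evaluating $\alpha\mathcal G$ on that estimate gives an error of order $\alpha^2$, whose square is the floor in [1, 2].

We never require the first layer to converge to $\mathcal F$. Instead we use the contractive equation
$$
\mathcal F=\mathcal H-\alpha G_1(\mathcal FA^*).
$$
Replace $\mathcal H$ by the current prediction and iterate. The $j$th iterate is approximately a linear function of the prediction and of block $j$, so block $j+1$ can represent the next iterate. The learner does not need to know these linear functions.

This produces one fixed read-out $\Theta^*$ that improves on *every* current prediction by a constant factor, up to a small additive error (Lemma C.2). The approximation has to be uniform, because the inputs of each block depend on its own random weights. We obtain uniformity by showing that all reachable inputs lie in a set of Gaussian width $O(\sqrt k)$, whatever the graph and depth.

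It follows that the expected gradient correlates with $\Theta-\Theta^*$ (Claim C.3). A regret bound then finishes the proof (Lemma C.4).

## 4 Examples Attaining the Bounds

**Proposition 4.1.** *There are instances of (2) with $D=k=1$ and $\mathrm{OPT}=0$ that have the following properties.*

*(a) Every algorithm using $T$ labels has expected error at least $\mathcal C_{\mathcal F}^2/(8T)$ over a random choice of target.*

*(b) For any prescribed $\delta_1,\delta_2\in[0,1]$, every network (1), whatever its width, depth and weights, has error at least $\frac12\max\{\mathcal C_{\mathcal F}^2\delta_1^2,(\alpha\mathcal C_{\mathcal G})^2\delta_2^2\}$.*

*Proof.* (a) Take $N=d=2T$, $A=A^*=X=I$ and $G_1=0$. Let $F(u)=\mathcal C_{\mathcal F}v^\top u$, with $v$ uniform on $\{\pm(2d)^{-1/2}\}^d$. At least half of the labels are unobserved. Each of them is independent of the observations and has variance $\mathcal C_{\mathcal F}^2/(4T)$.

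(b) Take two nodes with $A=A^*=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $x_1,x_2$ be independent uniform signs. Set $F(u)=\mathcal C_{\mathcal F}u/\sqrt2$, $B=\mathcal C_{\mathcal F}/\sqrt2$ and $G_1(u)=\mathcal C_{\mathcal G}u/(\sqrt2B)$. Then
$$
y_1=(\mathcal C_{\mathcal F}x_2+\alpha\mathcal C_{\mathcal G}x_1)/\sqrt2 .
$$
Delete each column in layer $l$ with probability $\delta_l^2$. If column 1 of $A^{(1)}$ is deleted, $x_2$ never enters the network. If column 1 of $A^{(2)}$ is deleted, the output at node 1 does not depend on $x_1$. The conditional errors at node 1 are at least $\mathcal C_{\mathcal F}^2/2$ and $(\alpha\mathcal C_{\mathcal G})^2/2$, respectively. Node 2 is symmetric. ∎

## 5 Conclusion and Future Work

Sparsified GCNs with jumping connections can learn the hierarchical targets of [1] without an error floor. The label and pruning requirements do not grow with the graph, and the second layer is provably more tolerant of pruning than the first.

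We have not shown that the unmodified algorithm of [1] passes below $\alpha^4$, and we do not know whether it does. Our two-hidden-layer result needs nearly well-specified labels and a larger power of $1/\epsilon$ than Theorem 3.2. Removing these restrictions, and treating targets with $\kappa\gg1$, remain open.

## References

[1] J. Sun, H. Li, M. Wang. Theoretical learning performance of graph neural networks: The impact of jumping connections and layer-wise sparsification. TMLR, 2025. arXiv:2507.05533.

[2] Z. Allen-Zhu, Y. Li. What can ResNet learn efficiently, going beyond kernels? NeurIPS, 2019.

[3] H. Li, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Generalization guarantee of training graph convolutional networks with graph topology sampling. ICML, 2022.

[4] J. Chen, C. Donnat, O. Klopp, J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.

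[5] Z. Allen-Zhu, Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT, 2023.

[6] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[7] A. Agarwal, S. Kakade, N. Karampatziakis, L. Song, G. Valiant. Least squares revisited: Scalable approaches for multi-class prediction. ICML, 2014.

[8] A. Kalai, R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.

[9] J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. ICML, 2019.

[10] F. Gu, H. Chang, W. Zhu, S. Sojoudi, L. El Ghaoui. Implicit graph neural networks. NeurIPS, 2020.

[11] C. Gallicchio, A. Micheli. Graph echo state networks. IJCNN, 2010.

[12] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS, 2016.

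[13] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[14] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix A. Preliminaries

For matrices with $N$ columns, write $\langle Z,Z'\rangle=N^{-1}\operatorname{tr}(Z^\top Z')$ and $|Z|_2=\langle Z,Z\rangle^{1/2}$. Let $|Z|_\infty$ be the largest column norm. Since $0\le A^{(l)}\le A$, we have $\|A^{(l)}\|_2\le2$. Hence
$$
|ZA^{(l)}|_2\le2|Z|_2,\qquad |ZA^{(l)}|_\infty\le a|Z|_\infty,\qquad |Z(A^{(l)}-A^*)|_2\le a\hat\delta_l|Z|_\infty.\tag{5}
$$

The Gaussian width of a set is $\mathsf w(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}g^\top u$, with $g$ standard Gaussian. It is additive over products and unchanged by taking convex hulls. If $\mathcal U$ lies in the ball of radius $r$, centering at one of its points gives
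$$
\mathbb E\sup_{\mathcal U}|g^\top u|\le r+2\mathsf w(\mathcal U),\qquad \mathsf w(\mathcal U\cup\{0\})\le r+\mathsf w(\mathcal U).
$$

We use four standard facts.

**(F1)** An $m\times m'$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt{m'}+t$ with probability at least $1-e^{-t^2/2}$ [14].

**(F2)** If $f$ is $\lambda$-Lipschitz, then $\mathsf w(f(\mathcal U))\le\lambda\mathsf w(\mathcal U)$. This follows from the Sudakov–Fernique inequality [15].

**(F3)** For i.i.d. $w_i$ and independent uniform signs $\varepsilon_i$,
$$
\mathbb E\sup_f\Big|\sum_i(f(w_i)-\mathbb Ef)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_if(w_i)\Big|.
$$
If the functions $\varphi_i$ are 1-Lipschitz and vanish at 0, then $\mathbb E\sup_t|\sum_i\varepsilon_i\varphi_i(t_i)|\le2\,\mathbb E\sup_t|\sum_i\varepsilon_it_i|$ over any bounded set of vectors $t$ [15].

**(F4)** Let $\mathsf H_s$ be the orthonormal Hermite polynomials. Then $\mathbb E[z^2\mathsf H_s(z)^2]=2s+1$ for standard Gaussian $z$. For a unit vector $x$,
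$$
\mathsf H_s(w^\top x)=\sum_{|\beta|=s}\binom s\beta^{1/2}x^\beta\prod_i\mathsf H_{\beta_i}(w_i).
$$
For even $s$, the Hermite coefficient of the ReLU satisfies
$$
\hat\sigma_s^2=\frac{2^{-s}\binom s{s/2}}{2\pi(s-1)^2}\ge\frac1{K(s+1)^{5/2}}.
$$

Call a ReLU layer *regular* if $\|W\|_2\le3\sqrt m$.

**Lemma A.1.** *A layer with input dimension at most $2m-2$ is regular with probability at least $1-e^{-m/6}$. On the unit ball, a regular layer has values of norm at most 3. Its Lipschitz constant and the norms of its backpropagation Jacobians are at most 9.*

*Proof.* The first claim follows from (F1). For the rest, $\|\iota(u)\|=1$, and the Jacobian of $\iota$ has norm at most $(0.9^2+2.7^2)^{1/2}<3$. ∎

## Appendix B. Concept Class

**Lemma B.1.** *A ridge series $P$ has norm at most $\mathcal C(P,r)$ on the ball of radius $r$. It is $2\mathcal C(P,r)/r$-Lipschitz on the ball of radius $1.2r$.*

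*Proof.* The first claim is immediate. On the larger ball, $|v_\nu^\top u|\le0.85r$. Differentiate term by term and use $\max_s s\,0.85^{s-1}/\sqrt2<2$. ∎

**Lemma B.2.** *There is an absolute constant $K_0\ge1$ with the following property. Let $P(u)=\sum_\nu c_\nu(v_\nu^\top u)^{s_\nu}$, with $\|v_\nu\|\le0.85$ and $\sum_\nu\|c_\nu\|\le C$. Let $\mathcal U$ be a fixed subset of the unit ball, $\zeta\le\frac12$, and $m\ge K\log(1/\zeta)$. With probability at least $1-\zeta$ over a ReLU layer $\psi$, some $V\in\mathbb R^{k\times m}$ satisfies*
$$
\|V\|_F\le K_0C,\qquad \sup_{u\in\mathcal U}\|V\psi(u)-P(u)\|\le KC\,(1+\mathsf w(\mathcal U))\sqrt{\frac{\log(1/\zeta)}m}.
$$

*Proof.* **Step 1: an exact representation.** Consider one monomial $(v^\top u)^s$. Let $e=(v/\|v\|,0,0)$, with any unit direction in place of $v/\|v\|$ if $v=0$. Let $e_0$ be the last coordinate vector. For $x=\iota(u)$, we have $v^\top u=(\|v\|/0.9)\,e^\top x$ and $e_0^\top x=\sqrt{0.1}$.

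Define $\pi(w)=\mathsf H_s(w^\top e)$ for even $s$, and $\pi(w)=\mathsf H_s(w^\top e)\,w^\top e_0$ for odd $s$. For standard Gaussian $w$, we have $\mathbb E\pi^2=1$, and (F4) gives
$$
\mathbb E[\pi(w)\sigma(w^\top x)]=\begin{cases}\hat\sigma_s(e^\top x)^s,&s\text{ even},\\ \sqrt{0.1(s+1)}\,\hat\sigma_{s+1}(e^\top x)^s,&s\text{ odd}.\end{cases}
$$
Thus monomial $\nu$ equals $t_\nu\mathbb E[\pi_\nu(w)\sigma(w^\top x)]$ for a scalar with
$$
|t_\nu|\le K(s_\nu+1)^{5/4}(17/18)^{s_\nu}.
$$
The function $\chi=\sum_\nu c_\nu t_\nu\pi_\nu$ therefore satisfies $\mathbb E\|\chi\|^2\le KC^2$ and $\mathbb E[\chi(w)\sigma(w^\top\iota(u))]=P(u)$.

**Step 2: a group of $m_0$ neurons.** Fix one monomial. Apply (F3), conditionally on the $w_i$, with $\varphi_i(t)=\pi(w_i)\sigma(t/\pi(w_i))$. The expected uniform deviation of $m_0^{-1}\sum_i\pi(w_i)\sigma(w_i^\top x)$ from its mean is then at most
$$
\frac4{m_0}\,\mathbb E\sup_{x\in\iota(\mathcal U)}\Big|\sum_i\varepsilon_i\pi(w_i)w_i^\top x\Big|.
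$$
Split each $w_i$ into its component in $\operatorname{span}(e,e_0)$ and the orthogonal component. By (F4) and Cauchy–Schwarz, the first components contribute at most $\sqrt{m_0(2s+4)}$ to the expectation.

Given the first components, the weighted sum of the orthogonal components is $(\sum_i\pi(w_i)^2)^{1/2}$ times a projected standard Gaussian vector. By (F2), it contributes at most $\sqrt{m_0}\,(1+6\mathsf w(\mathcal U))$. Summing over the monomials gives
$$
\mathbb E\sup_{u\in\mathcal U}\Big\|\frac1{m_0}\sum_i\chi(w_i)\sigma(w_i^\top\iota(u))-P(u)\Big\|\le\frac{KC(1+\mathsf w(\mathcal U))}{\sqrt{m_0}}.
$$

**Step 3: high probability.** We use the median-of-means device. Form $\lceil8\log(1/\zeta)\rceil$ disjoint groups of neurons, of the largest possible common size $m_0$. Call a group good if both the supremum above and $m_0^{-1}\sum_i\|\chi(w_i)\|^2$ are at most eight times their expectations.

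Each group is good with probability at least $3/4$. By Hoeffding's inequality, at least half are good with probability at least $1-\zeta$. Their union $I$ then has $|I|\ge m/4$.

Let column $i$ of $V$ be $\sqrt m\,\chi(w_i)/|I|$ for $i\in I$, and zero otherwise. Then $V\psi$ is the average of the approximations from the good groups, and $\|V\|_F^2\le32\,\mathbb E\|\chi\|^2$. ∎

## Appendix C. Theorem 3.2 Proof Details

Put $\lambda=9\max\{a,2\}/(aB)$ and $q=\kappa/8$. The parameter choices give
$$
\lambda(\tau_2+\rho)=q\le\tfrac18,\qquad \alpha\mathcal C_{\mathcal G}\le\tau_2\le\frac B{288},\qquad \frac{4\alpha\mathcal C_{\mathcal G}}{aB}\le q.\tag{6}
$$
When the layers are regular, the stacked matrix in (1) has columns of norm at most $1.1B$. By (5), all layer inputs then lie in the unit ball. We count an irregular initialization as a failure.

Lemma B.1 gives $|\mathcal H|_\infty\le B+\alpha\mathcal C_{\mathcal G}\le1.05B$. Clipping therefore never increases the distance to $\mathcal H$.

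### C.1 Coupling the passes

For a direction $\Xi=(\Xi_1,\Xi_2)$, let $\dot h[\Xi]$ be the derivative of the output obtained by the chain rule, using the Jacobians of backpropagation. It is linear in $\Xi$.

**Lemma C.1.** *Suppose all layers are regular and $\Theta\in\mathcal B$.*

*(a) For $1\le\ell\le L$, we have $|S_\ell^{L-1}-S_L^{L-1}|_\infty\le4q^{\ell-1}$.*

*(b) We have $|h|_\infty\le6K_0\Lambda$ and $|\dot h[\Xi]|_\infty\le5\|\Xi\|_F$.*

*(c) If $\|\Xi_2\|_F\le2\tau_2$ and $f=\Xi_1\Phi+\Xi_2S_L^{L-1}$, then $|\dot h[\Xi]-f|_2\le2q|f|_2+8L\tau_2q^{L-1}$.*

*Proof.* Let $|\cdot|$ be either $|\cdot|_2$ or $|\cdot|_\infty$, and write $|S|=\max_j|S^j|$. By (5), (6) and Lemma A.1, the map $S_\ell\mapsto S_{\ell+1}$ is $q$-Lipschitz. It is the same map in every pass. Since $|S_2-S_1|\le3$, we get $|S_{\ell+1}-S_\ell|\le3q^{\ell-1}$. Summing proves (a).

Put $f_\ell=\Xi_1\Phi+\Xi_2S_\ell^{L-1}$. The chain rule gives $\dot S_1=0$, $\dot h_\ell=f_\ell+\Theta_2\dot S_\ell^{L-1}$ and
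$$
|\dot S_{\ell+1}|\le\lambda\big(|\dot h_\ell|+\rho|\dot S_\ell|\big)\le\lambda|f_\ell|+q|\dot S_\ell|.
$$
Since $\lambda\tau_2\le q$, it follows that
$$
|\dot h[\Xi]-f_L|\le\sum_{\ell=1}^{L-1}q^{L-\ell}|f_\ell|.
$$
For (b), use $|h|_\infty\le3(\tau_1+\tau_2)$, $|f_\ell|_\infty\le3\sqrt2\|\Xi\|_F$ and $3\sqrt2/(1-q)<5$. For (c), part (a) gives $|f_\ell|_2\le|f|_2+8\tau_2q^{\ell-1}$. Substitute this in the last display. ∎

### C.2 Existence of a comparator

Let $\omega=K\sqrt{(d+k)\log(LD/\zeta)/m}$, and define
$$
\mathrm{Err}=\mathcal C_{\mathcal F}(\omega+2\hat\delta_1)+2\alpha\mathcal C_{\mathcal G}(\omega+2\hat\delta_2)+4L\tau_2q^{L-1}.
$$
Since $L\le2^{L-1}$, we have $\mathbb E\,\mathrm{Err}^2\le K\mathcal E$.

**Lemma C.2.** *With probability at least $1-\zeta/2$, all layers are regular and there is $\Theta^*\in\mathcal B$ with the following property. For almost every $X$, every admissible pair $(A^{(1)},A^{(2)})$ and every $\Theta\in\mathcal B$, the matrix*
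$$
h^*=\Theta_1^*\Phi+\Theta_2^*S_L^{L-1},
$$
*in which $S_L^{L-1}$ is computed with $\Theta$, satisfies*
$$
|h^*-\mathcal H|_2\le2q\,|h-\mathcal H|_2+\mathrm{Err}.
$$
*Moreover, $|\Theta_1^*\Phi-\mathcal F|_2\le\mathcal C_{\mathcal F}(\omega+2\hat\delta_1)$.*

*Proof.* We apply Lemma B.2 at most $LD$ times, each with failure probability $\zeta/(4LD)$. Regularity fails with probability at most $Le^{-m/6}\le\zeta/4$.

**Step 1: the first layer.** Apply Lemma B.2 to $u\mapsto F(au)$ on the unit ball of $\mathbb R^d$. This gives $\Theta_1^*$ with $\|\Theta_1^*\|_F\le\tau_1$ and $|\Theta_1^*\Phi-F(XA^{(1)})|_\infty\le\omega\mathcal C_{\mathcal F}$. Lemma B.1 and (5) yield the last assertion of the lemma.

**Step 2: the reachable inputs.** Set $\mathcal S_0=\{0\}$, and define
$$
\mathcal U_j=\frac1{1.1B}\Big(\{z\in\mathbb R^k:\|z\|\le1.05B\}\times\rho\operatorname{conv}\mathcal S_{j-1}\Big),\qquad \mathcal S_j=\{0\}\cup\psi_j(\mathcal U_j).
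$$
Each $\mathcal U_j$ is convex and contains 0. The columns of $A^{(2)}/a$ are nonnegative with sum at most 1. By induction on $j$, every input of $\psi_j$ lies in $\mathcal U_j$, at every node, in every pass and for every $\Theta$.

The set $\mathcal U_j$ depends only on $\psi_1,\dots,\psi_{j-1}$. For regular layers, (F2) and $\rho/B\le1/96$ give
$$
\mathsf w(\mathcal U_j)\le\sqrt k+\mathsf w(\mathcal S_{j-1})/96,\qquad \mathsf w(\mathcal S_j)\le9\,\mathsf w(\mathcal U_j)+3.
$$
Hence $\mathsf w(\mathcal U_j)\le2\sqrt k$ whenever the preceding layers are regular.

**Step 3: the read-outs.** Put $C_i=\alpha\,\mathcal C(G_i,aB)$, so that $\sum_iC_i\le\alpha\mathcal C_{\mathcal G}$. We construct matrices $V_j^i$ with $\|V_j^i\|_F\le K_0C_i$, starting from $V_0^i=0$. Given the matrices with index $j-1$, define
$$
M_j^i=\Big[I_k,\ -\rho^{-1}\sum_{i'\ge i}V_{j-1}^{i'}\Big].
$$
Then $\|M_j^i\|_2\le\sqrt{10/9}<1.06$.

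The map $u\mapsto\alpha G_i(1.1aB\,M_j^iu)$ has the form required in Lemma B.2 with $C=C_i$. Indeed, its directions $1.1(M_j^i)^\top v_\nu$ have norm at most $1.1\cdot1.06/\sqrt2<0.85$. Both this map and $\mathcal U_j$ are independent of $\psi_j$. Conditioning on the earlier layers, we obtain $V_j^i$ with
$$
\sup_{u\in\mathcal U_j}\big\|V_j^i\psi_j(u)-\alpha G_i(1.1aB\,M_j^iu)\big\|\le\omega C_i.\tag{7}
$$
Set $\Theta_2^*=\sum_iV_{L-1}^i$. Then $\Theta^*\in\mathcal B$. It does not depend on $X$, on $\Theta$ or on the sampled matrices.

**Step 4: the fixed-point iteration.** Write $\mathcal K_i=\alpha G_i(\mathcal H_iA^*)$, so that $\mathcal H_i=\mathcal H-\sum_{i'\ge i}\mathcal K_{i'}$. Define
$$
\widehat{\mathcal K}_j^i=V_j^iS_{j+1}^j,\qquad \widehat{\mathcal H}_j^i=\bar h_j-\sum_{i'\ge i}\widehat{\mathcal K}_{j-1}^{i'},\qquad e_j=\sum_i|\widehat{\mathcal K}_j^i-\mathcal K_i|_2 .
$$
Then $e_0\le\tau_2$ and $|\widehat{\mathcal H}_j^i-\mathcal H_i|_2\le|h_j-\mathcal H|_2+e_{j-1}$.

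The matrix $\widehat{\mathcal H}_j^i$ equals $M_j^i$ times the stacked matrix in (1) with $\ell=j$. In particular $|\widehat{\mathcal H}_j^i|_\infty\le1.2B$, and (7) gives
$$
\big|\widehat{\mathcal K}_j^i-\alpha G_i(\widehat{\mathcal H}_j^iA^{(2)})\big|_\infty\le\omega C_i.
$$
By Lemma B.1 and (5),
$$
|\widehat{\mathcal K}_j^i-\mathcal K_i|_2\le\omega C_i+\frac{2C_i}{aB}\Big(2|\widehat{\mathcal H}_j^i-\mathcal H_i|_2+aB\hat\delta_2\Big).
$$
Sum over $i$ and use (6). Lemma C.1(a) gives $|h_j-h|_2\le4\tau_2q^{j-1}$, so
$$
e_j\le\alpha\mathcal C_{\mathcal G}(\omega+2\hat\delta_2)+q|h-\mathcal H|_2+4\tau_2q^j+qe_{j-1}.
$$
Unrolling this recursion yields
$$
e_{L-1}\le2\alpha\mathcal C_{\mathcal G}(\omega+2\hat\delta_2)+2q|h-\mathcal H|_2+4L\tau_2q^{L-1}.
$$
Finally, $|h^*-\mathcal H|_2\le|\Theta_1^*\Phi-\mathcal F|_2+e_{L-1}$. ∎

### C.3 Optimization

**Claim C.3.** *On the event of Lemma C.2, let $\Theta\in\mathcal B$. Put $r=|h-\mu|_2$, $b=|\mathcal H-\mu|_2$ and $E=2\,\mathrm{Err}$. Then*
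$$
2\langle h-\mu,\dot h[\Theta-\Theta^*]\rangle\ge(1-16q^2)r^2-(1+36q^2)(b+E)^2-2rE.
$$

*Proof.* Let $e=|h-h^*|_2$. Lemma C.2 and the triangle inequality give
$$
|h^*-\mathcal H|_2\le\frac{2qe+\mathrm{Err}}{1-2q}\le3qe+E.
$$
Lemma C.1(c) gives $|\dot h[\Theta-\Theta^*]-(h-h^*)|_2\le2qe+E$. Also,
$$
2\langle h-\mu,h-h^*\rangle=r^2+e^2-|h^*-\mu|_2^2.
$$
The left side of the claim is therefore at least
$$
r^2+e^2-(b+E+3qe)^2-4qre-2rE.
$$
Now use $6qe(b+E)\le36q^2(b+E)^2+e^2/4$ and $4qre\le16q^2r^2+e^2/4$. The remaining coefficient of $e^2$ is $\frac12-9q^2$, which is positive. ∎

**Lemma C.4.** *Consider any model satisfying Lemma C.1(b) on $\mathcal B$, and fix $\Theta^*\in\mathcal B$. Run projected SGD from zero with $\eta=\gamma/200$. Let $h^{(t)}$ be the model at $\Theta^{(t)}$, and let $\bar R=T^{-1}\sum_tR(\Theta^{(t)})$. With probability at least $1-\zeta/2$,*
$$
\frac1T\sum_t2\,\mathbb E_t\big\langle h^{(t)}-\mu,\ \dot h^{(t)}[\Theta^{(t)}-\Theta^*]\big\rangle\le\frac\gamma4\bar R+\frac{K\Lambda^2\log(1/\zeta)}{\gamma T},
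$$
*where $\mathbb E_t$ is conditional on the past.*

*Proof.* Let $r_t$ be the prediction minus the label at the sampled node. Let $u_t$ be the column of $\dot h^{(t)}[\Theta^{(t)}-\Theta^*]$ at that node. The Frobenius inner product of $g_t$ with $\Theta^{(t)}-\Theta^*$ equals $r_t^\top u_t$, and $\|g_t\|_F\le5\|r_t\|$.

Put $\beta=25\eta=\gamma/8$ and $z_t=2r_t^\top u_t-\beta\|r_t\|^2$. Projection is nonexpansive, so
$$
\|\Theta^{(t+1)}-\Theta^*\|_F^2\le\|\Theta^{(t)}-\Theta^*\|_F^2-\eta z_t.
$$
Hence $\sum_tz_t\le2K_0^2\Lambda^2/\eta$.

For an absolute constant $K_1$, we have $\|r_t\|\le K_1\Lambda$ and $|z_t|\le K_1\Lambda\|r_t\|$. Let $\theta=\beta/(K_1\Lambda)^2$, so that $|\theta z_t|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb E_te^{-\theta z_t}\le\exp\big(-\theta\,\mathbb E_tz_t+\theta\beta R(\Theta^{(t)})\big).
$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\zeta/2$,
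$$
\sum_t\big(\mathbb E_tz_t-\beta R(\Theta^{(t)})\big)\le\sum_tz_t+\theta^{-1}\log(2/\zeta).
$$
Since $n$ is uniform and $\mathbb E[Y\mid X]=\mu$,
$$
\mathbb E_tz_t=2\,\mathbb E_t\langle h^{(t)}-\mu,\dot h^{(t)}[\Theta^{(t)}-\Theta^*]\rangle-\beta R(\Theta^{(t)}).
$$
Substitute and divide by $T$. ∎

### C.4 Proofs of Theorem 3.2 and Corollary 3.3

Condition on the event of Lemma C.2, and apply Lemma C.4 to its comparator. Both conclusions hold with total probability at least $1-\zeta$.

Put $x=\bar R-\mathrm{OPT}$. We may assume $x\ge0$. Since
$$
R(\Theta)=\mathbb E|h-\mu|_2^2+\mathrm{OPT}-\mathrm{APP},
$$
the average of $\mathbb E_t|h^{(t)}-\mu|_2^2$ over $t$ equals $\mathrm{APP}+x$.

Let $\bar E^2=4\,\mathbb E\,\mathrm{Err}^2\le K\mathcal E$ and $J=K\Lambda^2\log(1/\zeta)/(\gamma T)$. Average Claim C.3 over the data, the sampled matrices and $t$. Cauchy–Schwarz and Lemma C.4 give
$$
(1-16q^2)(\mathrm{APP}+x)\le(1+36q^2)\big(\sqrt{\mathrm{APP}}+\bar E\big)^2+2\bar E\sqrt{\mathrm{APP}+x}+\frac\gamma4(\mathrm{OPT}+x)+J.
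$$
We have $16q^2\le\frac14$, $36q^2\le1$, $\gamma\le1$ and
$$
2\bar E\sqrt{\mathrm{APP}+x}\le2\bar E\sqrt{\mathrm{APP}}+x/4+4\bar E^2 .
$$
Rearranging,
$$
\frac x4\le52q^2\mathrm{APP}+\frac\gamma4\mathrm{OPT}+6\big(\bar E\sqrt{\mathrm{APP}}+\bar E^2\big)+J.
$$
Since $208q^2=3.25\kappa^2$, this proves (3).

For Corollary 3.3, Lemma 3.1 and the hypotheses make $\mathcal E$ smaller than any prescribed constant multiple of $\epsilon$. Part (a) follows from (3) and $K\sqrt{\mathrm{APP}\cdot\mathcal E}\le0.005\,\mathrm{OPT}+50K^2\mathcal E$. Part (b) follows from (3) because $\gamma\,\mathrm{OPT}\le\epsilon/2$ and $\gamma T\ge T_0/2$. ∎

### C.5 Graph sampling

*Proof of Lemma 3.1.* Write $p=p^{(l)}$, let $a_n$ be column $n$ of $A$, and let $\tilde a_n$ be the sampled column before capping. Then $\|\tilde a_n-a_n^*\|_1=\sum_iA_{in}I_{in}$, where the $I_{in}$ are independent Bernoulli variables with means at most $p$. Therefore
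$$
\mathbb E\|\tilde a_n-a_n^*\|_1^2\le p^2\|a_n\|_1^2+p\|a_n\|_2^2.
$$
Capping moves the column by $(\|\tilde a_n\|_1-a)_+\le\|\tilde a_n-a_n^*\|_1$, so it at most doubles the deviation.

Finally, $N^{-1}\sum_n\|a_n\|_1^2=N^{-1}\|A^\top\mathbf 1\|^2\le4$. A node of degree $d_n$ has $\|a_n\|_2^2\le(d_n+1)/(d_nd_{\min})\le2/d_{\min}$. Combining these bounds proves the lemma. ∎

## Appendix D. Theorem 3.4 Proof Details

Define $\xi\in(0,1]$ by $\epsilon_1=\xi^6B^2$. Then $k\xi^2B^2=c^{1/3}\epsilon$. The constants $K$ below do not depend on $c$. The algorithm has three stages.

**Stage 1: train the repeated network.** Run Algorithm 1 with
$$
\zeta=0.01,\qquad \gamma=\frac{\epsilon_1}{\epsilon_1+\mathrm{OPT}},\qquad T=\Big\lceil\frac{\Lambda^2}{\gamma\epsilon_1}\Big\rceil .
$$
Any known upper bound may replace OPT here and in the label count. Choose $L$ logarithmic and $m$ polynomial in the parameters, so that $\mathcal E\le K\epsilon_1$.

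Evaluate a uniformly chosen iterate on a fresh pair of sparsified matrices. By Theorem 3.2 and Markov's inequality, with probability at least $0.96$ the event of Lemma C.2 holds and
$$
|h-\mathcal H|_2+\mathrm{Err}\le K\xi^3B.
$$
Fix this evaluation, and put
$$
Z=\begin{bmatrix}\bar h_L\\ \rho S_L^{L-1}\end{bmatrix},\qquad M=[I_k,\ -\Theta_2^*/\rho].
$$
Then $|Z|_\infty\le1.1B$, $\|M\|_2\le1.06$ and $MZ-\Theta_1^*\Phi=\bar h_L-h^*$. Lemma C.2 gives
$$
|MZ-\Theta_1^*\Phi|_2+|MZ-\mathcal F|_2\le K\xi^3B.\tag{8}
$$
The algorithm knows $Z$ and $\Phi$, but not $M$.

**Stage 2: move the useful directions into the first layer.** This stage uses no labels. Let $\nu=\xi^3B/\tau_1$. Choose $P_0$ by ridge regression, to minimize the Frobenius norm of
$$
\Gamma=[N^{-1/2}Z,\ 0]-P_0\,[N^{-1/2}\Phi,\ \nu I_m].
$$
The rows of $\Gamma$ are residuals of an orthogonal projection. By linearity, $M\Gamma$ is the least-squares residual of $[N^{-1/2}MZ,\ 0]$. Comparing with the coefficient matrix $\Theta_1^*$ and using (8), we get
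$$
\|M\Gamma\|_F\le K\xi^3B.
$$

Let $Q_1$ be the spectral projector of $\Gamma\Gamma^\top$ for the eigenvalues at most $\xi^4B^2$. Since $I-Q_1\preceq\Gamma\Gamma^\top/(\xi^4B^2)$, we have $\|M(I-Q_1)\|_F\le K\xi$.

Let $Q_2$ be the spectral projector of $Q_1ZZ^\top Q_1/N$ for the eigenvalues greater than $\xi^2B^2$. That matrix has trace at most $1.21B^2$, so $Q_2$ has rank at most $1.21/\xi^2$. Its range lies in the range of $Q_1$. Consequently,
$$
\|Q_2\Gamma\|_F\le1.1\xi B,\qquad |M(Q_1-Q_2)Z|_2\le\|M\|_F\,\xi B\le1.06\sqrt k\,\xi B.
$$
Together with (8) and the bound on $M(I-Q_1)$, this gives
$$
|MQ_2Z-\mathcal F|_2\le K\sqrt k\,\xi B.
$$

Set $P=Q_2P_0$. The two blocks of $Q_2\Gamma$ give
$$
|P\Phi-Q_2Z|_2\le1.1\xi B,\qquad \|P\|_F\le1.1\tau_1/\xi^2.
$$

Now take a new pair of sparsified matrices, and mark the associated quantities with primes. Let $Z'=\operatorname{clip}_{1.1B}(P\Phi')$. Lemma A.1 and (5) give $|\Phi'-\Phi|_2\le9(\hat\delta_1+\hat\delta_1')$. Since $|Q_2Z|_\infty\le1.1B$, clipping does not increase the distance to $Q_2Z$. Hence
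$$
|Z'-Q_2Z|_2\le1.1\xi B+10\tau_1\xi^{-2}(\hat\delta_1+\hat\delta_1').
$$
Stage 1 ensures $\tau_1\hat\delta_1\le K\xi^3B$, and the hypothesis ensures $\tau_1\delta_1\le K\xi^3B$. Taking the expectation over the new matrices,
$$
\mathbb E|MZ'-\mathcal F|_2^2\le Kk\xi^2B^2.\tag{9}
$$

**Stage 3: train the two-hidden-layer network.** Draw an independent layer $\psi'$ of width $\lceil K(k+m)/\xi^2\rceil$. Apply Lemmas A.1 and B.2 on the whole unit ball of $\mathbb R^{k+m}$. With probability at least $0.99$, the layer is regular and some $V$ with $\|V\|_F\le\tau_2$ satisfies
$$
\sup_{\|u\|\le1}\big\|V\psi'(u)-\alpha G_1(1.1aB\,Mu)\big\|\le K\xi\alpha\mathcal C_{\mathcal G}.
$$
Let $h^\circ$ be network (4) with read-outs $(\Theta_1^*,V)$. By Lemmas B.1 and C.2, together with (5) and (6),
$$
|h^\circ-\mathcal H|_2\le\mathcal C_{\mathcal F}(\omega+2\hat\delta_1')+K\xi\alpha\mathcal C_{\mathcal G}+q|MZ'-\mathcal F|_2+2\alpha\mathcal C_{\mathcal G}\hat\delta_2'.
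$$
Thus (9) and the hypotheses give $\mathbb E|h^\circ-\mu|_2^2\le Kk\xi^2B^2$.

Freeze $P$. Train the read-outs of (4) by projected SGD on $T$ fresh samples, with the same radii and step size as before. This model is linear in $\Theta$ and satisfies Lemma C.1(b). Its derivative in the direction $\Theta-(\Theta_1^*,V)$ is $h-h^\circ$, and
$$
2\langle h-\mu,h-h^\circ\rangle\ge|h-\mu|_2^2-|h^\circ-\mu|_2^2.
$$
By Lemma C.4, with probability at least $0.99$,
$$
\frac34\cdot\frac1T\sum_t\mathbb E_t|h^{(t)}-\mu|_2^2\le Kk\xi^2B^2+\frac\gamma4\mathrm{OPT}+\frac{K\Lambda^2}{\gamma T}\le Kc^{1/3}\epsilon.
$$

Return a uniformly chosen iterate. If $c$ is small enough, Markov's inequality gives $\mathbb E|h-\mu|_2^2\le\epsilon$ with probability at least $0.97$. Its error is then at most $\mathrm{OPT}+\epsilon$.

The failure probabilities sum to at most $0.09$. The algorithm uses $2T$ labels, and all matrix sizes and iteration counts are polynomial in $N,d,k$ and $\Lambda^2/\epsilon$. ∎
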